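\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\mR{{\mathbb R}}
\def\mS{{\mathbb S}}
\def\mW{{\mathbb W}}
\def\bE{{\bf E}}
\def\be{{\bf e}}
\def\one{{\bf 1}}
\def\cC{{\mathcal C}}
\def\cH{{\mathcal H}}
\def\cM{{\mathcal M}}
\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\sn{{|\!|\!|}}
\def\<{\leqslant}
\def\>{\geqslant}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Converse of the Anisotropic Norm Bounded Real Lemma\\ for Linear Discrete Time Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The anisotropic norm bounded real lemma tests a worst-case root mean square gain of a finite horizon linear time varying system with $n$ states by passing $\nu+2$ real numbers between consecutive time steps, where $\nu=n(n+1)/2$. We ask which other descriptions of noise uncertainty admit so small a test. We allow any rotation invariant class of noises, and any exact state-space criterion whose steps are written with arithmetic operations, $\exp$, $\arctan$, inequalities and quantifiers. The systems have more outputs than inputs. For $n\>4$ and horizons $N\>5n^2$, we prove that $\nu+2$ numbers suffice if and only if the gain is the $a$-anisotropic norm for some $a\in[0,+\infty]$. Every other gain needs at least $\nu+n-1$ numbers, and this bound is sharp to within $4$. We also treat balls of analytic, strictly convex spectral divergences, under conditions on the endpoint behaviour and the radius. If the derivative of the generating function has a rational inverse of degree $\kappa$, then exactly $\kappa\nu+2$ numbers are needed on long horizons. Otherwise, the number grows at least linearly with the horizon.
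\end{abstract}

\section{Introduction}

When the probability law of a disturbance is known only approximately, a system can be rated by its largest root mean square (RMS) gain over a class of admissible laws. There are many reasonable classes, and the choice between them depends in part on whether the resulting gain can be tested in state space. A useful test consists of relations between neighbouring moments of time and involves a number of variables per step which does not grow with the time horizon.

In the anisotropy-based theory \citep{VKS}, the class consists of the noises whose relative entropy with respect to the nearest Gaussian white noise is at most $a$. The corresponding gain is the $a$-anisotropic norm. For linear discrete time varying (LDTV) systems, \citet{VDK} computed this norm from coupled Riccati, Lyapunov and algebraic equations. \citet{MKV} reduced the test to the Anisotropic Norm Bounded Real Lemma (ANBRL). For a system with $n$ states, their lemma propagates one symmetric matrix of order $n$, one constant parameter and one running sum. This makes $\nu+2$ real numbers, where
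$$
    \nu:=n(n+1)/2.
$$
A convex form of the lemma for time invariant systems is given by \citet{TKT}.

The present paper asks the converse question: \emph{which noise classes have a bounded real lemma of this size?} We assume only that the class is invariant under rotations of the input space. No entropy, divergence or smoothness is built into it. The criterion may use forward and backward equations, matrix inequalities and free parameters, subject to a tameness condition which prevents several real numbers from being encoded in one. Its \emph{size} is the number of real variables shared by consecutive steps. For systems with more outputs than inputs, on a time interval $[0,N]$, we obtain three results.
\begin{itemize}
\item If a criterion of size $d$ exists and $N\>5d+2n$, then, for generic singular values of the system, the worst-case noise variances are a rational function of the squared singular values, with a few exceptions. Each unit of order of this function costs $\nu$ variables, and each exception costs $n$ (Theorem~\ref{th:rational}).
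\item For $n\>4$ and $N\>5n^2$, the anisotropic norms, including their $\cH_2$ and $\cH_\infty$ endpoints, are the only gains with a criterion of size $\nu+2$. All others need size at least $\nu+n-1$ (Theorem~\ref{th:converse}). This is the main result.
\item For the divergence balls of Section~\ref{sec:div}, we decide when the least size stays bounded as $N$ grows, and we find its exact value in that case (Theorem~\ref{th:div}). In particular, for $0<a<+\infty$ and $N\>2n+4$, no criterion for the anisotropic norm is smaller than ANBRL.
\end{itemize}

Other divergences have been studied as alternatives to the relative entropy. \citet{Z} finds the least favourable covariances for a family of $\tau$-divergences. Wasserstein balls of temporally correlated noises are used by \citet{KHMH}, who show that their optimal infinite horizon controller is not rational, and by \citet{NKLF}. These works solve problems for a prescribed class. We know of no earlier lower bound over all state-space criteria for a worst-case gain, nor of a characterization of the gain by the size of its criterion.

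Our method borrows from two other areas. Exchanging the private data of two parties, and bounding their communication by the rank of a bordered mixed Hessian, are ideas from mechanism design and distributed computation \citep{MR,A,C}. Theorem~\ref{th:converse} is analogous to the result of \citet{J} that the competitive mechanism is singled out by the dimension of its message space. The link between Loewner matrices and rational interpolation is classical \citep{AA}. Memory bounds for approximating functions of singular values, in a different model, are given by \citet{LW}.

Sections~\ref{sec:systems} and \ref{sec:size} describe the systems, noise classes and criteria. Section~\ref{sec:rational} proves rationality of the worst-case variances, Section~\ref{sec:converse} proves the converse of ANBRL, and Section~\ref{sec:div} treats divergence balls. Section~\ref{sec:conclusion} concludes. A subsidiary lemma on splicing two systems is proved in the Appendix.

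\section{Systems and noise classes being considered}
\label{sec:systems}

Let $F$ be an LDTV system
$$
    x_{k+1}=A_kx_k+B_kw_k,\qquad z_k=C_kx_k+D_kw_k,\qquad x_0=0,\qquad 0\<k\<N,
$$
with $x_k\in\mR^n$, $w_k\in\mR^m$, $z_k\in\mR^r$ and arbitrary real coefficients $\Gamma_k:=(A_k,B_k,C_k,D_k)$. The letter $F$ also denotes the block lower triangular matrix which maps the stacked input to the stacked output. We put
$$
    \ell:=m(N+1),\qquad \Lambda:=F^\rT F\in\mR^{\ell\times\ell}.
$$
A system is multiplied by a scalar by scaling all $C_k$ and $D_k$.

A \emph{noise class} is a nonempty set $\mW$ of random vectors $W$ in $\mR^\ell$ with $0<\bE|W|^2<+\infty$. All noise classes in this paper are rotation invariant: $UW\in\mW$ for any $W\in\mW$ and any orthogonal matrix $U$ of order $\ell$. The worst-case RMS gain is
$$
    \|F\|_\mW:=\sup_{W\in\mW}\sqrt{\bE|FW|^2/\bE|W|^2}.
$$
Consider the closed convex hull of the matrices $\bE(WW^\rT)/\bE|W|^2$ with $W\in\mW$. Averaging over changes of sign shows that it contains the diagonal part of each of its elements. Its diagonal elements form a compact convex permutation invariant set $K$ of probability vectors. If $\lambda$ is the vector of eigenvalues of $\Lambda$, then
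\begin{equation}
\label{h}
    \|F\|_\mW^2=h(\lambda):=\max_{\pi\in K}\pi^\rT\lambda .
\end{equation}
Moreover, $\|F\|_\mW^2\>\sum_i\pi_i\omega_i^\rT\Lambda\omega_i$ for any $\pi\in K$ and any orthonormal basis $\omega_1,\ldots,\omega_\ell$. The function $h$ is symmetric, convex, nondecreasing and positively homogeneous, and $h(\lambda+t\one)=h(\lambda)+t$, where $\one$ is the vector of ones. Wherever $h$ is differentiable, the maximizer in (\ref{h}) is $\pi=\nabla h(\lambda)$. We call its entries the \emph{worst-case variances}. By permutation invariance, $\lambda_i>\lambda_j$ implies $\pi_i\>\pi_j$.

The anisotropy of $W$ is the least relative entropy of its law with respect to the zero mean Gaussian laws with scalar covariance matrices. The noises of anisotropy at most $a$ form a noise class, whose gain is the $a$-anisotropic norm $\sn F\sn_a$. We write $h_a$ for its function (\ref{h}). The endpoints are $\sn F\sn_0=\sqrt{\Tr\Lambda/\ell}$ and the operator norm $\sn F\sn_{\infty}:=\|F\|_\infty$. The following known facts involve the Riccati equation
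\begin{equation}
\label{Ric}
\begin{aligned}
    R_{k+1}&=A_kR_kA_k^\rT+qB_kB_k^\rT+M_kS_kM_k^\rT,\qquad R_0=0,\\
    M_k&=-(A_kR_kC_k^\rT+qB_kD_k^\rT)S_k^{-1},\\
    S_k&=I_r-C_kR_kC_k^\rT-qD_kD_k^\rT.
\end{aligned}
\end{equation}

\begin{lem}[\citealp{MKV}, Section~5]
\label{lem:known}
In {\rm (a)} and {\rm (b)}, let $\lambda$ have nonnegative entries which are not all equal.
\begin{itemize}
\item[\rm (a)] The value $h_a(\lambda)$ is strictly increasing in $a$.
\item[\rm (b)] If $\pi$ is the probability vector with entries proportional to $(1-q\lambda_i)^{-1}$, where $0\<q<1/\max_i\lambda_i$, then $\pi^\rT\lambda=h_a(\lambda)$ for $a=-\frac12\sum_i\ln(\ell\pi_i)$.
\item[\rm (c)] For $q\>0$, the matrices $S_0,\ldots,S_N$ are all positive definite if and only if $q\Lambda\prec I$. In this case, they are the successive Schur complements in the block Cholesky factorization of $I-qFF^\rT$, so that $\det(I-q\Lambda)=\prod_k\det S_k$.
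\item[\rm (d)] {\rm (ANBRL)} For $0<a<+\infty$, the inequality $\sn F\sn_a\<1$ holds if and only if there is $q\in[0,1)$ such that all $S_k\succ0$ and $\sum_k\ln\det S_k\>\ell\ln(1-q)+2a$.
\end{itemize}
\end{lem}

\section{State-space criteria and their size}
\label{sec:size}

A subset of a Euclidean space is called \emph{definable} if it is described by a finite formula built from real constants, arithmetic operations, $\exp$, $\arctan$, equalities, inequalities, logical connectives and quantifiers over real variables. A map is definable if its graph is. Matrix inverses, eigenvalues, logarithms of determinants and matrix inequalities are all definable.

These sets form an o-minimal structure \citep{DM}, and any larger o-minimal structure would serve equally well. We use the following standard consequences \citep[Chapters~3, 4, 6 and 7]{D}.
\begin{itemize}
\item A definable set has finitely many connected components.
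\item A nonempty definable set $\Delta$ satisfies $\dim(\overline\Delta\setminus\Delta)<\dim\Delta$.
\item A definable family of nonempty sets has a definable selection.
\item For any finite $j$, a definable map on an open set is of class $C^j$ outside a relatively closed definable subset of smaller dimension.
\end{itemize}
By homogeneity, it is enough to test a gain against the threshold $1$.

\begin{definition}
\label{def:criterion}
A \emph{state-space criterion of size $d$} for $\mW$ is a list of definable sets $\cC_0,\ldots,\cC_N$ with the following property. Say that $F$ \emph{passes} if there exist $\theta_0,\ldots,\theta_{N+1}\in\mR^d$ such that
\begin{equation}
\label{pass}
    (\theta_k,\Gamma_k,\theta_{k+1})\in\cC_k,\qquad k=0,\ldots,N.
\end{equation}
Then, for all systems with the given $n,m,r,N$,
\begin{equation}
\label{sandwich}
    \|F\|_\mW<1\quad\Longrightarrow\quad F\ \text{passes}\quad\Longrightarrow\quad\|F\|_\mW\<1.
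\end{equation}
The least size of such a criterion is denoted by $d(\mW)$, with $d(\mW):=+\infty$ if there is none.
\end{definition}

Condition (\ref{sandwich}) covers both strict and nonstrict bounded real lemmas. The sets $\cC_k$ may depend arbitrarily on $k$, $N$ and $\mW$, and no direction of time is preferred. Boundary conditions are included in $\cC_0$ and $\cC_N$. A parameter common to all steps is a constant entry of $\theta_k$. Variables used within a single step, such as $M_k$ and $S_k$, are not counted. If a criterion exists, then $\|F\|_\mW=\inf\{t>0: F/t\text{ passes}\}$ is a definable function of the system.

ANBRL is a criterion of size $\nu+2$, with $\theta_k=(R_k,\,q,\,\sum_{j<k}\ln\det S_j)$. For $a=+\infty$, Lemma~\ref{lem:known}(c) with $q=1$ gives a criterion of size $\nu$. For $a=0$, the controllability gramian and a running sum give one of size $\nu+1$.

\section{Rationality of the worst-case variances}
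\label{sec:rational}

Throughout this section, $r>m$. Fix a \emph{cut time} $1\<T\<N$. A scalar input or output is called \emph{past} if its time is less than $T$, and \emph{future} otherwise. For $\lambda\in(0,+\infty)^\ell$, choose $D_0,\ldots,D_N$ so that the $i$th scalar input is fed through, with gain $\sqrt{\lambda_i}$, to an output of its own. That output receives the same index $i$. At each time step, at least one \emph{spare} output $j$ remains, and for it we put $\lambda_j=\pi_j=0$. With $\pi=\nabla h(\lambda)$, define the Loewner matrix and an associated polynomial in vectors $b_i,c_j\in\mR^n$:
\begin{equation}
\label{L}
    L_{ij}:=\frac{\lambda_i\pi_i-\lambda_j\pi_j}{\lambda_i-\lambda_j}
    =\pi_i+\lambda_j\frac{\pi_i-\pi_j}{\lambda_i-\lambda_j},
    \qquad
    \Phi(b,c):=\sum_{i,j}L_{ij}(c_j^\rT b_i)^2.
\end{equation}
Here, $i$ runs over the past inputs and $j$ over the future outputs.

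For a function $g(u,v)$, subscripts denote partial derivatives, and
$$
    H(g):=\begin{bmatrix}g_{uv}&g_u\\ g_v^\rT&0\end{bmatrix}
$$
is its bordered mixed Hessian. The rank of $H(g)$ is the number of nonzero vectors among $g_u$, $g_v$ plus the rank of the bilinear form $g_{uv}$ on $g_u^\perp\times g_v^\perp$. In $H(h)$, the two groups of variables are the past and the future entries of $\lambda$.

\begin{lem}
\label{lem:coupling}
Suppose $\mW$ has a criterion of size $d$. Let $\lambda$ have distinct positive entries, let $h(\lambda)=1$, and let $h$ be of class $C^4$ near $\lambda$. Then, at any $(b,c)$,
\begin{equation}
\label{bound}
    d\>\rank\Phi_{bc}+\rank H(h)-1.
\end{equation}
In particular, $d\>\rank\Phi_{bc}$ and $d\>n\rank L$.
\end{lem}

\begin{proof}
Let $A_k=I_n$ for all $k$. For $k<T$, let $C_k=0$ and let the columns of $B_k$ be the vectors $b_i$. For $k\>T$, let $B_k=0$ and let the rows of $C_k$ be $\delta c_j^\rT$, where $\delta$ is small. Apart from the feedthrough, the matrix $F$ has the entries $\delta c_j^\rT b_i$. The eigenvalues of $\Lambda$ are simple and analytic in all the parameters. Up to $O(\delta^3)$, second order perturbation theory gives them as
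$$
    \lambda_i+\delta^2\sum_j\frac{\lambda_i(c_j^\rT b_i)^2}{\lambda_i-\lambda_j},
    \qquad
    \lambda_j-\delta^2\sum_i\frac{\lambda_j(c_j^\rT b_i)^2}{\lambda_i-\lambda_j}
$$
for past inputs $i$ and future inputs $j$. Hence
$$
    g:=\|F\|_\mW^2=h(\lambda)+\delta^2\widetilde\Phi(\lambda,b,c,\delta),
$$
where $\widetilde\Phi$ is of class $C^2$ and equals $\Phi$ at $\delta=0$.

Let $u$ consist of $b$ and the past entries of $\lambda$, and let $v$ consist of $c$ and the future entries. Divide the $b$-rows and the $c$-columns of $H(g)$ by $\delta$. As $\delta\to0$, the result converges, locally uniformly and up to reordering, to $\diag(H(h),\Phi_{bc})$. Therefore,
$$
    \rank H(g)\>\rank H(h)+\rank\Phi_{bc}
$$
for all small $\delta\ne0$ throughout a fixed ball about the given $(\lambda,b,c)$, with the right-hand side evaluated at its centre. Fix such a $\delta$. Since $h(\lambda+t\one)=1+t$, we may assume that $g=1$ defines a nonempty hypersurface $\cM$ in this ball, on which $\nabla g\ne0$.

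Apply Lemma~\ref{lem:splice} of the Appendix to $\cM$, with the minorant $g$ and $E=g_u^\perp\times g_v^\perp$. There, $d_1+1$ is the number of nonzero vectors among $g_u$, $g_v$, and $d_2$ can be taken to be the rank of $g_{uv}$ on $E$. Thus $d\>\rank H(g)-1$, which proves (\ref{bound}).

Finally, $H(h)\ne0$ because $\pi\ne0$. If all $b_i$ and $c_j$ equal the first standard basis vector $\be_1$, then $\Phi_{bc}=2L\otimes(I_n+\be_1\be_1^\rT)$ has rank $n\rank L$.
\end{proof}

The \emph{order} of a real rational function $f=f_1/f_2$, with coprime polynomials $f_1,f_2$, is defined as $\max(1+\deg f_1,\deg f_2)$. The zero function has order $0$. An input index $i$ is called \emph{regular} for $f$ if $\pi_i=f(\lambda_i)$. Otherwise, including the case of a pole at $\lambda_i$, it is called \emph{exceptional}.

\begin{lem}
\label{lem:rank}
Let $\lambda$ have distinct positive entries, and let $f$ have order $\kappa$. Suppose the past contains $n(\kappa+\rho)$ regular indices, while the future contains $n\kappa$ regular indices, $\rho$ exceptional indices and $n$ spare outputs. Then $\rank\Phi_{bc}\>\kappa\nu+\rho n$ at some $(b,c)$.
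\end{lem}

\begin{proof}
For regular $i$, we have $L_{ij}=L_j(\lambda_i)$, where
$$
    L_j(x):=f(x)+\lambda_j\frac{f(x)-\pi_j}{x-\lambda_j}
    =\frac{xf_1(x)-\lambda_j\pi_jf_2(x)}{(x-\lambda_j)f_2(x)}.
$$
Let $V_0$ be the space of polynomials of degree less than $\kappa$, divided by $f_2$. If $j$ is spare or regular, then $L_j\in V_0$. For $\kappa\>1$, one spare and any $\kappa-1$ regular indices give a basis of $V_0$. Indeed, a linear dependence would yield
\begin{equation}
\label{bary}
    f(x)\Big(\alpha_0+\sum_j\frac{\alpha_j}{x-\lambda_j}\Big)=\sum_j\frac{\alpha_j\pi_j}{x-\lambda_j}
\end{equation}
with $\kappa-1$ terms in each sum and coefficients not all zero. The order of $f$ would then be at most $\kappa-1$.

If $j$ is exceptional, then $f_2L_j$ has exactly one finite pole, at $\lambda_j$. The $\rho$ exceptional functions are therefore independent modulo $V_0$. Together with $V_0$, they span the space $V$ of polynomials of degree less than $\kappa+\rho$, divided by $f_2(x)\prod(x-\lambda_j)$, where the product is over these $\rho$ indices. The evaluations $\varepsilon_i$ at any $\kappa+\rho$ regular points $\lambda_i$ form a basis of the dual space $V^*$.

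Select $n$ disjoint groups of past indices, each giving a basis of $V^*$. Select also $n$ disjoint groups of future outputs, each giving a basis of $V_0$, and the $\rho$ exceptional indices. Set all other $b_i$ and $c_j$ to zero. With $\mS^n$ the space of real symmetric matrices of order $n$, the polynomial $\Phi$ is the natural pairing of
$$
    \sum_i\varepsilon_i\otimes b_ib_i^\rT\in V^*\otimes\mS^n
    \qquad\text{and}\qquad
    \sum_jL_j\otimes c_jc_j^\rT\in V\otimes\mS^n.
$$
Give the vectors of the $s$th past and future groups the value $\be_s$, and give the exceptional $c_j$ the value $\be_1$. The differential of $b\mapsto bb^\rT$ at $\be_s$ has an $n$-dimensional image, and these images for $s=1,\ldots,n$ span $\mS^n$. Hence, the differential of the first sum is surjective. The image of the differential of the second sum contains $V_0\otimes\mS^n$ and has $n$ further dimensions for each exceptional index. The pairing of the two differentials thus has rank $\kappa\nu+\rho n$.
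\end{proof}

Let $\Omega$ be the set of vectors with distinct positive entries near which $h$ is of class $C^4$. It is invariant under permutations and positive scaling. If a criterion exists, then $h$ is definable on $(0,+\infty)^\ell$, and $\Omega$ is a definable dense open subset of this orthant.

\begin{thm}
\label{th:rational}
Let $r>m$ and $N\>5d+2n$, and suppose the noise class $\mW$ has a criterion of size $d$. Then, for every $\lambda\in\Omega$, there is a rational function $f$ of some order $\kappa$ such that the worst-case variances satisfy $\pi_i=f(\lambda_i)$ for all but $\rho$ indices, where
\begin{equation}
\label{budget}
    \kappa\nu+\rho n\<d.
\end{equation}
\end{thm}

\begin{proof}
Scale $\lambda$ so that $h(\lambda)=1$. Put $s:=\lfloor d/n\rfloor$ and $T:=N-s$. By Lemma~\ref{lem:coupling}, $\rank L\<s$. Hence, the columns of one spare and $s$ nonspare future outputs are linearly dependent. By (\ref{L}), there are coefficients, not all zero, such that
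$$
    \pi_i\Big(\alpha_0+\sum_j\frac{\alpha_j}{\lambda_i-\lambda_j}\Big)=\sum_j\frac{\alpha_j\pi_j}{\lambda_i-\lambda_j}
$$
for all past $i$, with $s$ terms in each sum. Define $f$ by (\ref{bary}) with these coefficients. Its order $\kappa$ is at most $s$. The bracket has at most $s$ zeros, so at least $N-2s\>3d+2n$ indices are regular.

Let $\rho$ be the number of exceptional indices and $\rho':=\min(\rho,s+1)$. Then $n\kappa\<d$ and $n\rho'\<d+n$. Take the new cut time $T:=2d+n$, which leaves at least $3d+n+1$ future steps. After a permutation of $\lambda$, the hypotheses of Lemma~\ref{lem:rank} hold with $\rho'$ in place of $\rho$. Lemmas~\ref{lem:coupling} and \ref{lem:rank} give $\kappa\nu+\rho'n\<d$. This forces $\rho'\<s$, and so $\rho'=\rho$.
\end{proof}

\section{Converse of the anisotropic norm bounded real lemma}
\label{sec:converse}

\begin{thm}
\label{th:converse}
Let $n\>4$, $r>m$ and $N\>5n^2$. For any rotation invariant noise class $\mW$, the following statements are equivalent:
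\begin{itemize}
\item[\rm (i)] $\|\cdot\|_\mW=\sn\cdot\sn_a$ for some $a\in[0,+\infty]$;
\item[\rm (ii)] $d(\mW)\<\nu+2$;
\item[\rm (iii)] $d(\mW)\<\nu+n-2$.
\end{itemize}
\end{thm}

Before giving the proof, we show that the bound in (iii) cannot be raised to $\nu+n+3$. Let $\mW$ consist of the standard Gaussian vectors in the two-dimensional subspaces of $\mR^\ell$. Then $\|F\|_\mW^2=(\lambda_1+\lambda_2)/2$, where $\lambda_1\>\lambda_2$ are the two largest eigenvalues of $\Lambda$. This is not an anisotropic norm, by Lemma~\ref{lem:known}(a), since $h(1,1,0,\ldots,0)=1$ and $h(1,0,\ldots,0)=1/2$. The conditions
$$
    \Lambda\preccurlyeq tI+vv^\rT,\qquad 2t+|v|^2\<2
$$
imply $\|F\|_\mW\<1$. If $\|F\|_\mW<1$, they hold strictly for $t$ slightly above $\lambda_2$ and a top eigenvector $v$ with $|v|^2=\lambda_1-\lambda_2$. Split $v$ into blocks $v_k\in\mR^m$. The matrix inequality follows by summation if there are quadratic forms $J_k$ on $\mR^{n+1}$ with $J_{N+1}(x,\zeta)=-\zeta^2$ and
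$$
    J_k(x,\zeta)\>|C_kx+D_kw|^2-t|w|^2+J_{k+1}(A_kx+B_kw,\ \zeta+v_k^\rT w)
$$
for all $x,\zeta,w$. When the matrix inequality is strict, dynamic programming supplies such forms. Thus $\theta_k=(J_k,\,t,\,\sum_{j<k}|v_j|^2)$ gives a criterion of size $\nu+n+3$.

\begin{proof}
The implication (i)$\Rightarrow$(ii) was noted in Section~\ref{sec:size}, and (ii)$\Rightarrow$(iii) holds because $n\>4$. Assume (iii) and put $d:=d(\mW)$. If $K$ contains a standard basis vector, then (i) holds with $a=+\infty$. We assume from now on that it does not.

\smallskip\noindent\emph{Step 1: two types of worst-case variances.}
Since $5d+2n\<5n^2$, Theorem~\ref{th:rational} applies. By (\ref{budget}), either $\kappa=1$ and $\rho=0$, or $\kappa=0$ and $\rho\<n$. Thus every $\lambda\in\Omega$ is of one of two types:
\begin{itemize}
\item[(A)] all $\pi_i$ are positive, and $1/\pi_i=\alpha_0-\alpha_1\lambda_i$ for some $\alpha_0,\alpha_1$ depending on $\lambda$;
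\item[(B)] at most $n$ of the $\pi_i$ are nonzero.
\end{itemize}
The points of type (A) form the definable open set $\Omega_A\subset\Omega$ on which all $\pi_i>0$. At such a point, $\alpha_1\>0$ because $\pi$ and $\lambda$ are similarly ordered, and so $\alpha_0>0$. Lemma~\ref{lem:known}(b) with $q=\alpha_1/\alpha_0$ gives
$$
    h(\lambda)=h_{a(\lambda)}(\lambda),\qquad a(\lambda):=-\frac12\sum_i\ln(\ell\pi_i).
$$
We have $\sum_i\rd\pi_i=0$. Also, $h=\pi^\rT\lambda$ and $\rd h=\pi^\rT\rd\lambda$ imply $\sum_i\lambda_i\rd\pi_i=0$. Consequently,
$$
    \rd a=-\frac12\sum_i(\alpha_0-\alpha_1\lambda_i)\,\rd\pi_i=0.
$$
Since $\Omega_A$ has finitely many components, $a(\lambda)$ takes finitely many values. In particular, there is $\epsilon_0>0$ such that
\begin{equation}
\label{away}
    \min_i\pi_i\>\prod_i\pi_i\>\epsilon_0\qquad\text{on }\Omega_A.
\end{equation}

Suppose $\Omega_A=\Omega$. The positive vectors whose entries are not all equal form a connected set. By continuity, finitely many of its relatively closed subsets $\{h=h_a\}$ cover it. They are disjoint by Lemma~\ref{lem:known}(a). Hence $h=h_a$ for a single $a$, which is (i). It remains to show that a point of type (B) forces $d\>\nu+n-1$, contrary to (iii).

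\smallskip\noindent\emph{Step 2: a spectrum with a multiple eigenvalue.}
Suppose a point of type (B) exists. For $0<\epsilon<\epsilon_0/2$, let $\lambda^*$ have first entry $1+\epsilon$, then $n$ entries equal to $1$, and the remaining entries equal to $1/2$. Since $K$ contains a vector with at most $n$ nonzero entries, $h(\lambda^*)\>1$.

Approach $\lambda^*$ by points of $\Omega$ with decreasing entries, and let $\pi$ be a limit point of their gradients. Then $\pi\in K$ is nonincreasing, and
$$
    1\<h(\lambda^*)=\pi^\rT\lambda^*\<1+\epsilon-\pi_\ell/2.
$$
So $\pi_\ell<\epsilon_0$. By (\ref{away}), $\pi$ is a limit of gradients of type (B), whence $\pi_{n+1}=0$. Also $\pi_2>0$, since $\pi$ is not a standard basis vector. Rescaling $\lambda^*$, we obtain $t_1>t_2>t_3>0$ with
\begin{equation}
\label{star}
    h(t_1,\underbrace{t_2,\ldots,t_2}_{n},t_3,\ldots,t_3)=\pi_1t_1+(1-\pi_1)t_2=1,
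    \qquad \pi_1\>\pi_2>\pi_{n+1}=0.
\end{equation}

\smallskip\noindent\emph{Step 3: a family of systems with these leading eigenvalues.}
Fix $\mu\in(t_2,t_1)$. Consider systems which use only the inputs $w=(w^0,w',w'')\in\mR\times\mR^n\times\mR^n$ and satisfy
$$
    |Fw|^2=\mu(w^0)^2+|C'x|^2+|C''x+\sqrt{t_3}\,w''|^2,\qquad x=bw^0+Bw'.
$$
Here, $b\in\mR^n$, and $B,C',C''\in\mS^n$ are positive definite. To realize them, take $A_k=I_n$ and $T=n+1$. The inputs $w^0,w'$ enter one per step before the cut, and the last $2n$ outputs are read one per step after it. The past is then specified by $(b,B)$ and the future by $(C',C'')$.

For $t>t_3$ with $t\ne\mu$, put
$$
    P(t):=\frac{bb^\rT}{t-\mu}+\frac{B^2}{t},\qquad Q(t):=(C')^2+\frac{t}{t-t_3}(C'')^2 .
$$
With $y:=(C')^2x+C''(C''x+\sqrt{t_3}\,w'')$, the equation $\Lambda w=tw$ reads
$$
    w^0=\frac{b^\rT y}{t-\mu},\qquad w'=\frac{By}{t},\qquad w''=\frac{\sqrt{t_3}\,C''x}{t-t_3},
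$$
so that $x=P(t)y$ and $y=Q(t)x$. Thus $w\mapsto y$ identifies the $t$-eigenspace of $\Lambda$ with $\ker(Q(t)^{-1}-P(t))$. For such an eigenvector and any variation of the past alone,
\begin{equation}
\label{variation}
    w^\rT\dot\Lambda w=2y^\rT(\dot bw^0+\dot Bw')=y^\rT\dot P(t)y .
\end{equation}

We use the coordinates $u=(b,X)$ and $v=(Y,G)$, where
$$
    X:=P(t_2),\qquad Y:=Q(t_2)^{-1},\qquad G:=\Big(Q(t_1)^{-1}-\frac{t_2}{t_1}Y\Big)^{-1}.
$$
Any $b$ and any $X\succ0$ occur, with $B^2=t_2(X+bb^\rT/(\mu-t_2))$. Since $Q(t_1)\prec Q(t_2)$, we have $G\succ0$. The map $(C',C'')\mapsto(Y,G)$ is a definable diffeomorphism onto an open subset of $\mS^n\times\mS^n$, because $Q(t_1)$ and $Q(t_2)$ determine $(C')^2$ and $(C'')^2$ linearly. Furthermore,
\begin{equation}
\label{P1}
    P(t_1)=\frac{t_2}{t_1}X+\beta bb^\rT,\qquad \beta:=\frac1{t_1-\mu}+\frac{t_2}{t_1(\mu-t_2)}>0.
\end{equation}

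Let $\lambda_1\>\lambda_2\>\ldots$ now denote the eigenvalues of $\Lambda$. Always $\lambda_1\>\mu>t_2$. Also $\lambda_{n+2}\<t_3$, as is seen by setting $w^0=0$ and $w'=0$. If $X=Y$, then $t_2$ is an eigenvalue of multiplicity $n$, so $\lambda_2=\ldots=\lambda_{n+1}=t_2$. In that case, $Q(t_1)^{-1}-P(t_1)=G^{-1}-\beta bb^\rT$. Hence $\lambda_1=t_1$ if and only if $\beta b^\rT Gb=1$, and the corresponding $y$ is a multiple of $Gb$. By (\ref{star}) and the monotonicity of $h$, we have $\|F\|_\mW\<1$ on the manifold
$$
    \cM:=\{(u,v):\ X=Y,\ \beta b^\rT Gb=1\}.
$$
We work at the point of $\cM$ provided by Lemma~\ref{lem:splice}.

\smallskip\noindent\emph{Step 4: first order conditions.}
Let $\omega_1$ be a unit eigenvector for $t_1$ at this point, and let $y_1$ correspond to it. For any orthonormal basis $\omega_2,\ldots,\omega_{n+1}$ of the $t_2$-eigenspace, the function $\sum_{i\<n+1}\pi_i\omega_i^\rT\Lambda\omega_i$, with the $\omega_i$ held fixed, is a minorant. Suppose a variation $(\dot b,\dot X)$ of the past annihilates all these minorants.

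Exchanging $\omega_2$ and $\omega_{n+1}$, and using $\pi_2>\pi_{n+1}$, shows that the form $\dot\Lambda$ takes equal values on any two orthonormal vectors of the $t_2$-eigenspace. It is therefore $\sigma$ times the squared Euclidean norm there, for some scalar $\sigma$. Let $\Theta\succ0$ be the matrix of that squared norm in the coordinate $y$. By (\ref{variation}) and (\ref{P1}),
\begin{equation}
\label{first}
    \dot X=\sigma\Theta,\qquad
    \pi_1\Big(\frac{t_2}{t_1}y_1^\rT\dot Xy_1+2\beta(y_1^\rT b)(y_1^\rT\dot b)\Big)+(1-\pi_1)\sigma=0.
\end{equation}
Every pair $(\dot b,\dot X)$ occurs in a tangent vector of $\cM$, and $y_1^\rT b\ne0$. Hence, the tangent vectors which satisfy (\ref{first}) for some $\sigma$ form a subspace $E$ of codimension $d_1=(\nu-1)+1=\nu$. It contains the subspace
$$
    E':=\{\dot X=\dot Y=0,\ \ b^\rT G\dot b=0,\ \ b^\rT\dot Gb=0\}.
$$

\smallskip\noindent\emph{Step 5: second order conditions.}
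Consider
$$
    g:=\pi_1\lambda_1+\frac{1-\pi_1}{n}(\lambda_2+\ldots+\lambda_{n+1}).
$$
This function is smooth near our point, because the two groups of eigenvalues are separated from each other and from the rest. Its weights are an average of permutations of $\pi$, so $g\<\|F\|_\mW^2$. It equals $1$ on $\cM$.

Freeze $X=Y$ and let $(b,G)$ vary. Then $g-1=\pi_1(\lambda_1-t_1)$ vanishes on the regular hypersurface $\beta b^\rT Gb=1$. Therefore,
$$
    g-1=\gamma(b,G)\,(\beta b^\rT Gb-1)
$$
for a smooth function $\gamma$. At our point $\gamma>0$, since, by (\ref{variation}), the derivative of $\lambda_1$ along $\dot b=b$ is $2\beta(y_1^\rT b)^2>0$. On $E'$, the mixed second derivative of $g$ is thus $2\gamma\beta\,\dot b^\rT\dot Gb$.

Here, $\dot b$ ranges over $(Gb)^\perp$, and $\dot Gb$ ranges independently over $b^\perp$. The pairing of these hyperplanes has rank $n-1$, because $b^\rT Gb\ne0$. So we may take $d_2=n-1$ in Lemma~\ref{lem:splice}, which gives $d\>\nu+n-1$. This contradiction completes the proof.
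\end{proof}

\section{Minimal criteria for divergence balls}
\label{sec:div}

Let $\phi$ be a real analytic function on an interval $(0,x_+)$, where $1<x_+\<+\infty$, such that
\begin{equation}
\label{phi}
    \phi''>0,\qquad \phi(1)=\phi'(1)=0,\qquad \phi'(0+)=-\infty,\qquad \lim_{x\to x_+}\phi(x)=+\infty .
\end{equation}
Then $\psi:=(\phi')^{-1}$ is an increasing analytic bijection of an interval $(-\infty,y_+)$, with $y_+>0$, onto $(0,x_+)$. Let $\mW_{\phi,a}$ be the class of noises whose second moment matrix $\Sigma$ has its spectrum in $(0,x_+)$ and satisfies
\begin{equation}
\label{ball}
    \Tr\phi(\Sigma)\<a,\qquad\text{where}\quad 0<a<(\ell-1)\phi(0+).
\end{equation}
The upper bound on $a$ excludes only the radii for which the gain is $\|F\|_\infty$. Since RMS gains do not depend on the scale of the noise, the choice $\phi(x)=(x-1-\ln x)/2$ gives $\sn F\sn_a$.

\begin{thm}
\label{th:div}
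Let $r>m$ and $N\>1$, and let $\phi$ and $a$ satisfy {\rm(\ref{phi})} and {\rm(\ref{ball})}.
\begin{itemize}
\item[\rm (a)] If $\psi$ is a rational function of degree $\kappa$, then $d(\mW_{\phi,a})\<\kappa\nu+2$, with equality for $N\>2(n+2)\kappa$.
\item[\rm (b)] If $\psi$ is not rational, then $d(\mW_{\phi,a})\>n\big(m\lfloor(N+1)/2\rfloor-1\big)$.
\end{itemize}
\end{thm}

The table below lists the outcome for several divergences between a zero mean Gaussian law and the standard one. The $\tau$-divergences, with $0<\tau<1$, are those of \citet{Z}. ``Unbounded'' means that the linear lower bound (b) applies.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Divergence & $\psi(y)$ & Least size for large $N$\\
\hline
Relative entropy & $(1-2y)^{-1}$ & $\nu+2$\\
Squared $2$-Wasserstein distance & $(1-y)^{-2}$ & $2\nu+2$\\
$\tau$-divergence, $\kappa=1/(1-\tau)$ an integer & $(1-y/\kappa)^{-\kappa}$ & $\kappa\nu+2$\\
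$\tau$-divergence, $\kappa$ not an integer & $(1-y/\kappa)^{-\kappa}$ & unbounded\\
Symmetrized relative entropy & $(1-2y)^{-1/2}$ & unbounded\\
R\'enyi divergence of finite order above $1$ & bounded, with $y_+=+\infty$ & unbounded\\
\hline
\end{tabular}
\end{center}

\begin{proof}
\emph{Duality.}
The convex conjugate of $\phi$ is $\phi^*(y)=\int_0^y\psi$ for $y<y_+$. Expanding in the two eigenbases, the scalar Fenchel inequality gives
\begin{equation}
\label{Fenchel}
    \Tr(Y\Sigma)\<\Tr\phi^*(Y)+\Tr\phi(\Sigma)
\end{equation}
for symmetric $Y\prec y_+I$, with equality at $\Sigma=\psi(Y)$. Hence, the gain is at most $1$ if, for some $q>0$,
\begin{equation}
\label{dual}
    Y:=q(\Lambda-I)\prec y_+I,\qquad \Tr\phi^*(Y)+a\<0 .
\end{equation}
Suppose $q>0$ is chosen so that $Y\prec y_+I$ and
\begin{equation}
\label{active}
    \Tr\phi(\psi(Y))=a.
\end{equation}
Then, by (\ref{Fenchel}), $\psi(Y)$ maximizes $\Tr(Y\Sigma)$ over the bounded set (\ref{ball}). The maximum $\Tr(Y\psi(Y))=\Tr\phi^*(Y)+a$ therefore has the sign of $h(\lambda)-1$.

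By continuity in $q$, a solution of (\ref{active}) exists if $\max_i\lambda_i>1$. It also exists if $\max_i\lambda_i\<1$ and $h(\lambda)<1$. Indeed, as $q\to+\infty$, the left-hand side of (\ref{active}) then tends to $j\phi(0+)$, where $j\>1$ is the number of eigenvalues below $1$. If $j\phi(0+)\<a$, then $j<\ell$, and taking small variances in these $j$ directions and unit variances in the others would give $h(\lambda)=1$. Thus every system with gain less than $1$ satisfies (\ref{dual}) for some $q>0$.

\smallskip\noindent\emph{Upper bound in {\rm (a)}.}
Since $\psi(-\infty)=0$, the rational function $\psi$ is strictly proper. As it is positive and increasing on $(-\infty,y_+)$, the endpoint $y_+$ is finite. By (\ref{phi}), $x_+=+\infty$, so $y_+$ is the smallest real pole of $\psi$. For each pole $\zeta$, put $p_\zeta:=q/(\zeta+q)$. Write $R_k(p)$, $S_k(p)$ for the solution of (\ref{Ric}) with the parameter $p$ in place of $q$. By Lemma~\ref{lem:known}(c), the first condition in (\ref{dual}) says that all $S_k(p_{y_+})\succ0$. When it holds, every $p_\zeta$ belongs to the slit plane $\mathbb C\setminus[\|F\|_\infty^{-2},+\infty)$.

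For $p$ in this domain, the numerical range of $I-pFF^\rT$ avoids $(-\infty,0]$. The same is then true of its principal submatrices and their Schur complements. By Lemma~\ref{lem:known}(c), induction on $k$ and analytic continuation, the recursion (\ref{Ric}) is well defined there, and
$$
    \Tr\ln(I-p\Lambda)=\sum_{k=0}^N\Tr\ln S_k(p),
$$
with principal logarithms. Moreover,
$$
    \sum_{i=1}^\ell\int_0^{q(\lambda_i-1)}\frac{\rd y}{y-\zeta}=\ell\ln(1+q/\zeta)+\Tr\ln(I-p_\zeta\Lambda).
$$
Differentiation in $\zeta$ gives the integrals of the higher powers of $(y-\zeta)^{-1}$.

Expand $\psi$ in partial fractions, and let $\kappa_\zeta$ be the multiplicity of $\zeta$. It follows that $\Tr\phi^*(Y)$ is a sum over $k$ of definable functions of $q$, $\Gamma_k$ and the symmetric matrices
$$
    \partial_p^jR_k(p_\zeta),\qquad 0\<j<\kappa_\zeta .
$$
These matrices obey the closed recursion obtained by differentiating (\ref{Ric}). Conjugate poles give conjugate matrices, so together they amount to $\kappa\nu$ real numbers. Adding $q$ and a running sum turns (\ref{dual}) into a criterion of size $\kappa\nu+2$.

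\smallskip\noindent\emph{Local form of $h$.}
Take $\lambda$ with distinct positive entries and $h(\lambda)=1$. Then $\max_i\lambda_i>1$. Otherwise, $\ell-1$ eigenvalues of $\Sigma$ would tend to zero along a maximizing sequence, contrary to the bound on $a$ in (\ref{ball}). So (\ref{active}) has a solution, and $y:=q(\lambda-h\one)$ satisfies
\begin{equation}
\label{balanced}
    \sum_i\phi(\psi(y_i))=a,\qquad \sum_iy_i\psi(y_i)=0 .
\end{equation}
Conversely, by (\ref{Fenchel}), any solution $(q,h)$ of (\ref{balanced}) with $q>0$ gives the value $h=h(\lambda)$ and the maximizer $\pi_i=\psi(y_i)/\sum_j\psi(y_j)$.

Put $\chi_i:=y_i\psi'(y_i)$. The differentials of (\ref{balanced}) are equivalent to
\begin{equation}
\label{diff}
    \chi^\rT\rd y=0,\qquad \pi^\rT\rd y=0,\qquad\text{where}\quad
    \rd y=y\,\frac{\rd q}{q}+q(\rd\lambda-\one\,\rd h).
\end{equation}
Since $\chi^\rT y>0$, $\pi^\rT y=0$ and $\pi^\rT\one=1$, the implicit function theorem shows that $q$ and $h$ are analytic near $\lambda$. Thus Lemma~\ref{lem:coupling} applies to any criterion for $\mW_{\phi,a}$.

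\smallskip\noindent\emph{Lower bound in {\rm (a)}.}
Take $T:=(n+2)\kappa$. All indices are regular for $f(x)=\psi(q(x-1))/\sum_j\psi(y_j)$, which has order $\kappa$. By Lemma~\ref{lem:rank}, $\rank\Phi_{bc}\>\kappa\nu$ at some point.

Let $\xi$ and $\eta$ be variations of $\lambda$, supported on the past and the future respectively, with $\pi^\rT\xi=\pi^\rT\eta=0$. Along $\eta$, (\ref{diff}) gives $\rd h=0$ and $\rd q=-q^2\chi^\rT\eta/\chi^\rT y$. For past $i$, we then have $\rd\psi(y_i)=\chi_i\,\rd q/q$. Hence
$$
    \xi^\rT\nabla^2h\,\eta=-\frac{q\,(\chi^\rT\xi)(\chi^\rT\eta)}{\chi^\rT y\,\sum_j\psi(y_j)} .
$$
The function $y\psi'(y)/\psi(y)$ is nonconstant and rational of degree less than $2\kappa$. Each side of the cut contains more than $2\kappa$ distinct $y_i$, so $\chi$ is not proportional to $\pi$ on either side. The displayed form therefore has rank $1$, and $\rank H(h)=3$. Now (\ref{bound}) gives $d\>\kappa\nu+2$.

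\smallskip\noindent\emph{Proof of {\rm (b)}.}
Take $T:=\lfloor(N+1)/2\rfloor$ and $s:=mT-1$. By (\ref{balanced}), $y$ has a positive and a negative entry. Permute $\lambda$ so that one of them is past and the other is future. The minor of $[\chi\ \ \pi]$ at these two indices is nonzero. Hence, the other entries of $y$ can be perturbed freely while (\ref{balanced}) is maintained. With $q$ fixed, each such perturbation gives a vector $\lambda=\one+y/q$ with $h(\lambda)=1$.

Choose $s$ of these other indices on each side of the cut. Up to a positive factor, the corresponding submatrix of $L$ has the entries
$$
    \frac{\Psi(y_i)-\Psi(y_j)}{y_i-y_j},\qquad \Psi(y):=(y+q)\psi(y).
$$
For fixed future entries $y_j$, the $s$ analytic functions $(\Psi(y)-\Psi(y_j))/(y-y_j)$ are linearly independent, since a dependence would make $\Psi$ rational. The determinant is thus a nonzero analytic function of the past entries, and a small perturbation makes $\rank L\>s$. Lemma~\ref{lem:coupling} gives $d\>ns$.
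\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have measured a bounded real lemma by the number of real variables which connect consecutive time steps. For systems with at least four states and more outputs than inputs, on horizons $N\>5n^2$, the anisotropic norms are the only worst-case RMS gains over rotation invariant noise classes that have a definable criterion as small as ANBRL. Thus the entropy in the definition of these norms can be recovered from the size of their state-space test.

For the divergence balls of Section~\ref{sec:div}, the least size on long horizons is determined by the degree of one scalar function. It is $\nu+2$ for the relative entropy and $2\nu+2$ for the Wasserstein distance, and it is unbounded whenever that function is not rational.

The lower bounds concern exact criteria which apply to all time varying systems of the given dimensions. They make no assertion about approximate criteria, criteria restricted to time invariant systems, or the case $r\<m$.

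\appendix
\section{Splicing of systems}

If two systems pass a criterion with the same vector $\theta_T$, then so does the system made of the past of one and the future of the other. The lemma below adapts the exchange arguments of \citet{MR}, \citet{A} and \citet{C} to Definition~\ref{def:criterion}.

Let $F(u,v)$ be a family of systems, with $u$ and $v$ ranging over open subsets of Euclidean spaces. Suppose $\Gamma_0,\ldots,\Gamma_{T-1}$ are continuous definable functions of $u$, and $\Gamma_T,\ldots,\Gamma_N$ are continuous definable functions of $v$. Let $\cM$ be a nonempty definable $C^1$ submanifold of pairs $(u,v)$ on which $\|F\|_\mW\<1$. A \emph{minorant} at a point of $\cM$ is a $C^2$ function $g(u,v)$, defined in a full neighbourhood of the point, such that $g\<\|F\|_\mW^2$ there and $g=1$ at the point.

\begin{lem}
\label{lem:splice}
If $\mW$ has a criterion of size $d$, then $\cM$ contains a point at which the following holds. Let $E$ be a subspace of codimension $d_1$ in the tangent space of $\cM$, which contains every tangent vector $(\xi,\eta)$ such that $g_u^\rT\xi=0$ for all minorants $g$. Suppose some minorant $g$ equals $1$ on $\cM$ near the point, and its quadratic form $(\xi,\eta)\mapsto\xi^\rT g_{uv}\eta$ is negative definite on a $d_2$-dimensional subspace of $E$. Then $d\>d_1+d_2$.
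\end{lem}

In applying the lemma, we use the fact that a bilinear form of rank $j$ on a product of two spaces, viewed as a quadratic form on that product, is negative definite on a subspace of dimension $j$.

\begin{proof}
Let $\Xi:O\to\cM$ be a definable $C^1$ local parametrization, with $O\subset\mR^s$ open. For $0<\epsilon<1$ and $x\in O$, the system $(1-\epsilon)F(\Xi(x))$ passes. Select a solution of (\ref{pass}) definably, and let $\theta(\epsilon,x)$ be its vector $\theta_T$.

The set $\Delta$ of discontinuities of $\theta$ has dimension at most $s$. Hence $\overline\Delta\setminus\Delta$ cannot contain the $s$-dimensional set $\{0\}\times O$. Choose $x_*\in O$ with $(0,x_*)\notin\overline\Delta$. Then $\theta(\epsilon,\cdot)$ is continuous on a fixed ball about $x_*$ for all small $\epsilon$. We show that $\Xi(x_*)$ is the required point.

Suppose $d_1+d_2>d$. Take a $(d+1)$-dimensional subspace $Z$ of the direct sum of the negative definite subspace and a complement of $E$ in the tangent space. Let $Z'$ be its preimage under $\Xi'(x_*)$. For small $t>0$ and $\epsilon>0$, the Borsuk--Ulam theorem gives a unit vector $\omega\in Z'$ with
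$$
    \theta(\epsilon,x_*+t\omega)=\theta(\epsilon,x_*-t\omega).
$$
Put $(u_\pm,v_\pm):=\Xi(x_*\pm t\omega)$. Splicing the two solutions of (\ref{pass}) at time $T$ shows that the gains of $F(u_+,v_-)$ and $F(u_-,v_+)$ are at most $1/(1-\epsilon)$. Letting $\epsilon\to0$, we obtain by compactness a unit vector $\omega_t\in Z'$ for which all four systems $F(u_\pm,v_\pm)$, with independent signs, have gains at most $1$.

Let $t\to0$ along a sequence for which $\omega_t$ converges, and let $(\xi,\eta)\in Z\setminus\{0\}$ be the image of the limit under $\Xi'(x_*)$. Any minorant is at most $1$ at the four points. To first order, this gives $\pm g_u^\rT\xi\pm g_v^\rT\eta\<0$ for all choices of signs. Hence $g_u^\rT\xi=0$ for every minorant, and $(\xi,\eta)\in E$. By the choice of $Z$, this vector lies in the negative definite subspace. However, the minorant which equals $1$ on $\cM$ satisfies
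$$
    0\<g(u_+,v_+)+g(u_-,v_-)-g(u_+,v_-)-g(u_-,v_+)=4t^2\,\xi^\rT g_{uv}\eta+o(t^2).
$$
Thus $\xi^\rT g_{uv}\eta\>0$, a contradiction.
\end{proof}

\end{document}
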